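# Ignoring Instantaneous Dependence Is Suboptimal for Almost Every Reward

Claude

*Autonomous unpublished manuscript*

## Abstract

An environment model is *lagged* if it samples the coordinates of the next state independently. Zhu et al. (2023) showed that, in single-step problems and under "$G$-invariant" dynamics, some reward makes the policy of a lagged model suboptimal. Recent work classifies when such a reward exists in finite Markov decision processes. For continuous states and regular transition densities, we remove $G$-invariance and replace "some reward" by "almost every reward". Outside a null and meagre set of rewards, either one constant extreme action is optimal, or every optimal policy of the lagged model is strictly suboptimal. This holds simultaneously for all lagged models in a finite-dimensional family, so the model may be chosen after the reward is known. With continuous actions, the model errs at almost every state where no extreme action is optimal. For additive Gaussian noise we prove corresponding results for state–action rewards and for rewards that depend on the state alone.

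## 1 Introduction

Model-Based Reinforcement Learning (MBRL) plans in a learned model of the environment. Widely used models, such as networks with a diagonal Gaussian output (Janner et al., 2019), treat the coordinates of the next state as conditionally independent. Real transitions often violate this assumption, a phenomenon called instantaneous dependence.

Zhu et al. (2023) argued that ignoring this dependence hurts the learned policy, with few exceptions. Their theorems establish less than this thesis. They give one sufficient condition for a lagged model to be harmless. They also construct harmful rewards when the problem has one step or the dynamics are $G$-invariant, and they support the remaining case by experiments.

Two questions remain. First, a reward built to expose a model error may be atypical, so how large is the set of harmless rewards? Second, a lagged model need not reproduce the true marginals. Can a planner who knows the reward distort the marginals to compensate for the missing dependence?

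We answer both questions for continuous state spaces. Our contributions are as follows.

- **Almost every reward.** Without $G$-invariance, a lagged model is strictly suboptimal for almost every reward $R(s,a,s')$, except when a constant extreme action is optimal. Its mistakes occur in every ball on which the optimal action changes (Theorem 4.10).
- **Every model in a parametric class.** One exceptional set serves a whole finite-dimensional family of lagged models. It can be taken to serve all smooth diagonal Gaussian networks at once, whatever objective is used to train them.
- **Simpler rewards.** For additive Gaussian noise, the conclusion holds for rewards $R(s,a)$. For the model with the correct marginals it holds even for rewards $R(s)$ (Theorem 4.12). Without an assumption on the noise, this extension is false (Section 5).

## 2 Related Work

### 2.1 Model-Based Reinforcement Learning

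The simulation lemma bounds the loss of a planner from above by its model error (Kearns & Singh, 2002). Decision-aware and value-equivalent learning seek inaccurate models that still plan well (Farahmand et al., 2017; Grimm et al., 2020). For a given reward, Anand et al. (2024) characterize such models by inequalities between advantage functions.

In the opposite direction, Batra (2026) classifies the pairs of finite transition kernels that have the same optimal actions for *every* reward, separately for transition, state–action and state rewards. This is the closest result to ours, and it settles when a harmful reward exists in a finite process. Amad & van der Schaar (2026) construct a one-step reward for which a misspecified model misranks two policies. Bhamidipaty et al. (2026) show that nontrivial, inequivalent finite models rank some pair of policies in opposite orders. That pair need not contain an optimal policy. Richens et al. (2025) and Letcher et al. (2026) recover dynamics from goal-conditioned policies and from $Q$-values.

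These results do not say whether the optimal policy of a model is wrong for a typical reward. In a finite process every model is harmless on an open set of rewards with any prescribed optimal policy (Section 5). Our theorems therefore have no finite counterpart.

### 2.2 Instantaneous Dependence and Genericity

Instantaneous effects are a classical topic in causal time-series analysis (Hyvärinen et al., 2010). Zhu et al. (2023) studied their effect on policy learning, and we adopt their terms "lagged" and "optimality-consistent". They call a kernel $G$-invariant if, under every policy, it preserves the functions that have no interaction terms between dependent coordinates. Their Theorem 4.6 gives consistency for such kernels and such rewards. Their Theorems 4.9 and 4.10 are the existence results that we strengthen.

Our notion of "almost every" is modelled on prevalence (Hunt et al., 1992). Counting equations against parameters is the standard transversality argument, used in covering form by Sauer et al. (1991). Here it must be applied to optimal values, which are not smooth in the reward and whose maximizing policies need not be unique. We also need to prove that the equations are independent.

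## 3 Preliminaries

### 3.1 Markov Decision Process (MDP)

The state space $\mathcal S\subseteq\mathbb R^n$, $n\ge2$, is a product of open intervals. The action space $\mathcal A\subset\mathbb R^m$ is a finite set or a compact box. Its set of *vertices* $\mathcal A_0$ consists of all actions in the first case and of the corners in the second. The discount factor is $\gamma\in[0,1)$, and the initial distribution $\rho$ has a positive density.

A *kernel* $M$ is a Borel transition density $M(s'|s,a)$ such that $a\mapsto M(s,a)\in L^1(\mathcal S)$ is continuous for each $s$. Rewards are bounded, Borel and uniformly Lipschitz in $a$. Put

$$T_M(R,V)(s,a)=\int M(s'|s,a)\,\big(R(s,a,s')+\gamma V(s')\big)\,ds'.$$

We write $V_M^\pi[R]$ and $V_M^*[R]$ for the value of a policy $\pi$ and the optimal value. Applying $T_M(R,\cdot)$ to them gives $Q_M^\pi[R]$ and $Q_M^*[R]$. A policy is optimal if it maximizes $J_M(\pi)=\int V_M^\pi[R]\,d\rho$. An action is optimal at $s$ if it maximizes $Q^*_M[R](s,\cdot)$.

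The function $V_M^*[R]$ is the unique bounded solution of $V=\max_aT_M(R,V)$, and a deterministic stationary Borel policy attains it (Hernández-Lerma & Lasserre, 1999, Section 8.3). Let $\Pi$ be the space of such policies modulo null sets. It is a closed subset of $L^1(\rho;\mathbb R^m)$, hence a Polish space. Changing $\pi$ on a null set does not change $Q^\pi_M[R]$.

### 3.2 Instantaneous Dependence

The true kernel $P$ has *instantaneous dependence* at $(s,a)$ if $P(s,a)$ is not a product density. A kernel $\hat P$ is *lagged* if every $\hat P(s,a)$ is a product density. The *exact* lagged model is the product of the marginals of $P$. This is the model analyzed by Zhu et al. (2023).

## 4 Theory

Section 4.1 defines the model families and "almost every reward". Section 4.2 controls how values vary with the reward and the model. Section 4.3 shows that consistency forces arbitrarily many equations on the reward, and Section 4.4 shows that enough of them are independent. Full proofs are in Appendix A.

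### 4.1 Problem Formulation

A model $\hat P$ is *optimality-consistent* for $R$ if at least one of its optimal policies is optimal under $P$. An action is *shared* at $s$ if it is optimal there under both kernels. Under either kernel, a policy loses at least $\mathbb E[V^*(s_0)-Q^*(s_0,a_0)]$. Consistency therefore requires a shared action at almost every state.

Fix a nonempty open set $U\subseteq\mathcal S$, for example $U=\mathcal S$. Conditions involving $\nabla_a$ are imposed only when $\mathcal A$ is a box.

**Definition 4.1.** A reward is *regular* if $R$ and $\nabla_aR$ are bounded and Lipschitz in $(s,a)$, uniformly in $s'$. The norm $\|R\|$ is the sum of these bounds and Lipschitz constants.

A family of kernels $(\hat P_\theta)_{\theta\in\Theta}$, with $\Theta\subset\mathbb R^d$ compact, is *regular* if there are a Borel function $w\ge1$ and a constant $C_0\ge1$ such that:

1. On $\Theta\times U\times\mathcal A$, the $L^1$-valued maps $\hat P_\theta(s,a)$ and $\nabla_a\hat P_\theta(s,a)$ are locally Lipschitz. The integrals $\int w\,\hat P_\theta(s,a)$ and $\int w\,|\nabla_a\hat P_\theta(s,a)|$ are locally bounded there.
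2. For all $\theta,\theta',s,a$,
$$\|\hat P_\theta(s,a)-\hat P_{\theta'}(s,a)\|_1\le w(s)|\theta-\theta'|,\qquad \int w\,\hat P_\theta(s,a)\le C_0\,w(s).$$

A single kernel is treated as a family with $d=0$ and $w=1$. **Throughout, $P$ and $(\hat P_\theta)$ are regular.** We abbreviate the subscript $\hat P_\theta$ to $\theta$, and fix $\alpha\in(0,1]$ with $\gamma C_0^\alpha<1$.

For example, let a feed-forward network output the mean and the standard deviations of a diagonal Gaussian. Suppose that its activations have bounded first and second derivatives, and that the standard deviations stay in a compact subinterval of $(0,\infty)$. On a compact set of weights, the outputs and their weight gradients grow at most linearly in $s$. The family is therefore regular with $w(s)=C(1+|s|)$.

**Definition 4.2.** Fix a regular reward $R_0$ and a *dictionary* $(h_j)_{j\ge1}$ of regular rewards with $\|h_j\|\le1$. Put

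$$R_\xi=R_0+\sum_j\xi_jh_j,\qquad \xi\in\ell^1 .$$

A probability law on $\ell^1$ is *admissible* if its coordinates are independent and have densities. A set is *negligible* if it lies in a countable union of closed sets, each null for every admissible law. A property holds for *almost every reward* if it holds for $R_\xi$ outside a negligible set of $\xi$.

Every ball carries an admissible law, so negligible sets are also meagre. Independent nondegenerate centered Gaussians with summable standard deviations are admissible, however small these deviations are.

A *transition*, *state–action* or *state test function* is a smooth compactly supported function on $\mathcal S\times\mathbb R^m\times\mathcal S$, $\mathcal S\times\mathbb R^m$ or $\mathcal S$, respectively. A state test function is read as a reward for the current state. The dictionary is *complete* for one of these types if every test function of that type is a bounded pointwise limit of finite combinations of the $h_j$, with $\nabla_a$ converging in the same way.

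Normalized sines and cosines of the relevant variables, with rational frequencies, are complete. To see this, periodize a test function with a large period and truncate its Fourier series.

**Definition 4.3.** The family *fails on $U$* for a reward if both of the following hold for every $\theta\in\Theta$.

- **(I)** If $P$ and $\hat P_\theta$ share an action at almost every state of a nonempty connected open set $W\subseteq U$, then a single vertex is optimal under $P$ throughout $W$.
- **(II)** The states of $U$ at which they share a non-vertex action form a null set.

By (I), every $\hat P_\theta$ is optimality-inconsistent as soon as there is one ball in $U$ on which no single vertex is optimal. By (II), at almost every state of $U$ where no vertex is optimal, every action recommended by $\hat P_\theta$ is strictly suboptimal.

### 4.2 Properties of a lagged model

The next lemma holds for any regular family, including the single kernel $P$. Part (1) is a weighted simulation lemma. Part (3) is the usual envelope inequality (cf. Milgrom & Segal, 2002).

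**Lemma 4.4.** There is a constant $C$ such that the following hold for regular rewards.

1. For every $\pi\in\Pi$, $\;|V^\pi_\theta[R]-V^\pi_{\theta'}[R]|\le C\|R\|\,w^\alpha|\theta-\theta'|^\alpha$. The same bound holds for $V^*$.
2. The maps $(\theta,\pi,R)\mapsto V_\theta^\pi[R]$ and $(\theta,R)\mapsto V^*_\theta[R]$ are continuous into $L^1(\rho)$.
3. Let $\pi,\pi'\in\Pi$ be optimal for $(\theta,R)$ and $(\theta',R')$, respectively. With $b=C\|R'\|w^\alpha|\theta-\theta'|^\alpha$, almost everywhere
$$V_\theta^{\pi'}[R-R']-b\;\le\;V^*_\theta[R]-V^*_{\theta'}[R']\;\le\;V_\theta^{\pi}[R-R']+b .$$

### 4.3 Conditions for optimality-consistency

Optimality is expressed by inequalities. They become equations where the optimal action switches, or where it can move in two opposite directions.

**Definition 4.5.** A *probe* is a compact set $Z$ of one of two kinds. Each $z\in Z$ has an operator $\Delta_z$ acting on functions $H(s,a)$.

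- A *switch probe* is $\{(s,a,b):s\in I\}$, where $I\subset U$ is a segment and $a\ne b$ are fixed vertices. Here $\Delta_zH=H(s,a)-H(s,b)$.
- A *face probe* is $\{s\}\times F$, where $s\in U$ and $F$ is a closed face of the box of positive dimension, possibly the box itself. For $z=(s,a)$, $\Delta_zH$ is the gradient of $H(s,\cdot)$ along $F$ at $a$.

In both cases $\Delta_z$ has $\dim Z$ components. Probes are *disjoint* if they have no state in common. A probe is *rational* if the endpoints of $I$, or the state $s$, have rational coordinates. A point $z$ is *active* for $(R,\theta)$ if

$$\Delta_zQ_P^*[R]=0\quad\text{and}\quad\Delta_zQ^*_\theta[R]=0 .$$

**Lemma 4.6.** If (I) is violated for $(R,\theta)$, then for every $k$ there are $k$ disjoint rational probes of the same kind, each containing an active point.

An active point has $\dim Z$ degrees of freedom and satisfies $2\dim Z$ equations. We use this surplus to exhaust the $d$ parameters of the model. For $z=(z_1,\dots,z_k)$, $\theta\in\Theta$ and $\pi,\hat\pi\in\Pi$, define the linear map

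$$\Lambda(h)=\big(\Delta_{z_i}Q_P^{\pi}[h],\ \Delta_{z_i}Q_\theta^{\hat\pi}[h]\big)_{i\le k}.$$

**Theorem 4.7.** Let $Y$ be a compact subset of a product of $k$ probes that can be covered by $O(\delta^{-p})$ sets of diameter at most $\delta$, as $\delta\to0$. Let $q>p+d/\alpha$ be an integer. Suppose that $\Lambda$ has rank at least $q$ on the span of the dictionary, for all $z\in Y$, $\theta$, $\pi$ and $\hat\pi$. Then

$$B_Y=\{\xi:\ \text{for some }\theta\in\Theta\text{ and }z\in Y,\text{ every }z_i\text{ is active for }(R_\xi,\theta)\}$$

is closed and null for every admissible law.

**Proof sketch.** We attach optimal policies to each solution and compare only solutions whose policies are close. Lemma 4.4(3) then acts as a linearization. It shows that $q$ coordinates of $\xi$ are locally a function of the other coordinates, $z$ and $\theta$. This function is $\alpha$-Hölder in $\theta$ and Lipschitz in the rest, and a covering argument finishes the proof.

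**Corollary 4.8.** Suppose there is a $k$ such that $B_Y$ is null for every admissible law whenever $Y$ is a product of $k$ disjoint probes of the same kind. Then the family fails on $U$ for almost every reward.

### 4.4 Conditions for optimality-inconsistency

It remains to bound the rank. Fix points $z_i$ in disjoint probes $Z_i$, together with $\theta,\pi,\hat\pi$, and put $\mu=\sum_i\dim Z_i$. A *relation* is a list of vectors $c_i,\hat c_i\in\mathbb R^{\dim Z_i}$ such that

$$\sum_i c_i\cdot\Delta_{z_i}Q_P^\pi[h]=\sum_i\hat c_i\cdot\Delta_{z_i}Q_\theta^{\hat\pi}[h]\tag{1}$$

for every $h$ in the dictionary. The rank of $\Lambda$ is $2\mu$ minus the dimension of the space of relations.

**Case 1: General dynamics.** Here rewards may depend on the next state, as in the existence theorems of Zhu et al. (2023).

**Lemma 4.9.**

1. If the dictionary is complete for transition rewards and $\hat P_\theta(s,a)\ne P(s,a)$ throughout $U\times\mathcal A$, then every relation is zero.
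2. If the dictionary is complete for state–action rewards, then every relation has $c_i=\hat c_i$ for all $i$.

**Theorem 4.10 (main theorem).** Suppose that $P$ has instantaneous dependence throughout $U\times\mathcal A$, that every $\hat P_\theta$ is lagged, and that the dictionary is complete for transition rewards. Then the family fails on $U$ for almost every reward.

In particular, if $U$ is connected, then for almost every reward either one vertex is optimal throughout $U$, or

$$J_P(\hat\pi)<\max_\pi J_P(\pi)\quad\text{for every }\theta\in\Theta\text{ and every optimal policy }\hat\pi\text{ of }\hat P_\theta .$$

A countable union of negligible sets is negligible. The theorem thus holds simultaneously for all weights and all architectures of the networks in Section 4.1, with activations from a fixed countable list. The proof uses laggedness only through $\hat P_\theta(s,a)\neq P(s,a)$, so it covers other misspecified families too.

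For an illustration, take $U$ connected and $R_0(s,a)\le0$ with $\max_aR_0(s,a)=0$ at every state, where no vertex attains the maximum throughout $U$. Then $Q^*=R_0$ under every kernel, so every model is consistent for $R_0$. The condition that no vertex is optimal throughout $U$ is open in $\xi$. Hence almost every sufficiently small perturbation of $R_0$ makes all models in the family inconsistent.

**Case 2: Additive Gaussian noise.** A reward that ignores the next state can detect dependence only through continuation values, where errors made at different times might cancel. Let $\mathcal S=\mathbb R^n$, $\gamma>0$, and

$$P(s,a)=\mathcal N(f(s,a),\Sigma),\qquad \hat P_\theta(s,a)=\mathcal N(g_\theta(s,a),D_\theta).\tag{2}$$

The covariances are positive definite, $D_\theta$ is diagonal, and $\Sigma$ is not. If $\mathcal A$ is a box, the means are continuously differentiable in $a$ for $s\in U$. The next lemma rules out cancellation.

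**Lemma 4.11.** Under (2), if (1) holds for every state test function $h$, then

$$\sum_ic_i\cdot\Delta_{z_i}P=0\qquad\text{and}\qquad\sum_i\hat c_i\cdot\Delta_{z_i}\hat P_\theta=0 .$$

**Theorem 4.12.** Assume (2). For each $s\in U$, suppose that $f(s,\cdot)$ is injective and, if $\mathcal A$ is a box, has an injective derivative everywhere. Then the family fails on $U$ for almost every reward in each of the following situations.

- **(a)** The family consists of the exact lagged model, and the dictionary is complete for state rewards.
- **(b)** The dictionary is complete for state–action rewards, and $f(\cdot,a)$ is injective on $U$ for each vertex $a$.

In (a), $R_0$ and all the $h_j$ may depend on the state alone. In (b), they may depend on $(s,a)$ alone. The hypotheses on $f$ hold, for example, when $f(s,a)=Ks+La$ with $K$ invertible and $L$ injective.

## 5 Examples

These examples show why the main restrictions are needed.

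**Constant actions are a real exception.** Let $\mathcal A$ be finite. Add to a reward $R$ a bonus larger than $2\sup|R|/(1-\gamma)$ for one action. That action is then optimal everywhere under every kernel, and this persists under small perturbations.

**Finite state spaces behave differently.** In a finite MDP the same bonus can be attached to the actions of any deterministic policy. Every such policy is therefore optimal in all models at once, on an open set of rewards.

**State–action rewards need an assumption on the noise.** Let $\mathcal S=(0,1)^2$, $\mathcal A=\{0,1\}$, and

$$P(s'|s,a)=1+as_1\big(s_1'-\tfrac12\big)+\kappa(s'),\qquad\kappa(s')=\big(s_1'-\tfrac12\big)\big(s_2'-\tfrac12\big).$$

This kernel is regular and has instantaneous dependence everywhere. Its exact lagged model is $\hat P=P-\kappa$. For any reward $R(s,a)$, put $c=\frac{\gamma}{1-\gamma}\int\kappa V^*_{\hat P}$. Then $T_P(R,V^*_{\hat P}+c)=Q^*_{\hat P}+c$, so $Q_P^*=Q^*_{\hat P}+c$. The lagged model is thus consistent for every state–action reward.

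**The model class must be restricted.** Let $\mathcal A$ be finite, let $P$ be as in (2), and take $0<\lambda<\lambda_{\min}(\Sigma)$. For any reward, the function

$$y\mapsto\int\big(R(s,a,\cdot)+\gamma V_P^*\big)\,d\mathcal N(y,\lambda I)$$

is bounded and continuous. Its mean under $y\sim\mathcal N(f(s,a),\Sigma-\lambda I)$ is $Q_P^*(s,a)$, so it takes this value at some $y=g(s,a)$. The solution sets are closed, so $g$ can be chosen Borel (Kechris, 1995, Theorem 18.18). The lagged model $\mathcal N(g(s,a),\lambda I)$ then has the same $Q^*$ as $P$. This is the value-matching idea of Anand et al. (2024). A consistent lagged model thus exists for every reward, but Theorem 4.10 shows that it typically lies outside any given parametric class.

## 6 Conclusion

For continuous states and regular dynamics, the "few exceptions" anticipated by Zhu et al. (2023) can be identified. They lie in a negligible set of rewards or among the tasks solved by a constant extreme action. Tuning a parametric lagged model to the reward does not change this.

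The results are qualitative: they show that the loss is positive and locate the mistakes, but they do not bound the size of the loss. Theorem 4.10 allows state-dependent covariances. Whether Theorem 4.12 extends to them remains open.

## References

- Amad, H. and van der Schaar, M. DT²: Decision-targeted digital twins. arXiv:2606.25923, 2026.
- Anand, A. S., Kordabad, A. B., Zanon, M., and Gros, S. Optimality conditions for model predictive control: Rethinking predictive model design. arXiv:2412.18268, 2024.
- Batra, N. From optimal actions to world models: Identifiability of transition kernels in discounted MDPs. arXiv:2608.07301, 2026.
- Bhamidipaty, L. M., Whitammer, E. S., Abel, D., Kochenderfer, M. J., and Ramamoorthy, S. Imperfect world models are exploitable. arXiv:2605.15960, 2026.
- Farahmand, A., Barreto, A., and Nikovski, D. Value-aware loss function for model-based reinforcement learning. AISTATS, 2017.
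- Grimm, C., Barreto, A., Singh, S., and Silver, D. The value equivalence principle for model-based reinforcement learning. NeurIPS, 2020.
- Hernández-Lerma, O. and Lasserre, J. B. *Further Topics on Discrete-Time Markov Control Processes*. Springer, 1999.
- Hunt, B. R., Sauer, T., and Yorke, J. A. Prevalence: A translation-invariant "almost every" on infinite-dimensional spaces. *Bull. Amer. Math. Soc.* 27, 1992.
- Hyvärinen, A., Zhang, K., Shimizu, S., and Hoyer, P. O. Estimation of a structural vector autoregression model using non-Gaussianity. *JMLR* 11, 2010.
- Janner, M., Fu, J., Zhang, M., and Levine, S. When to trust your model: Model-based policy optimization. NeurIPS, 2019.
- Kearns, M. and Singh, S. Near-optimal reinforcement learning in polynomial time. *Machine Learning* 49, 2002.
- Kechris, A. S. *Classical Descriptive Set Theory*. Springer, 1995.
- Letcher, A., Fellows, M., Goldie, A. D., Richens, J., Foerster, J. N., and Richardson, O. Inverting the Bellman equation: From Q-values to world models. arXiv:2606.21173, 2026.
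- Milgrom, P. and Segal, I. Envelope theorems for arbitrary choice sets. *Econometrica* 70, 2002.
- Richens, J., Abel, D., Bellot, A., and Everitt, T. General agents contain world models. arXiv:2506.01622, 2025.
- Sauer, T., Yorke, J. A., and Casdagli, M. Embedology. *J. Stat. Phys.* 65, 1991.
- Zhu, Z., Liu, Y., Tian, H., Yu, Y., and Zhang, K. Beware of instantaneous dependence in reinforcement learning. arXiv:2303.05458, 2023.

## A Theory

We write $M^\pi(s'|s)=M(s'|s,\pi(s))$. Constants $C$ may change from line to line.

### A.1 Proof of Lemma 4.4

(1) The difference $D=V_\theta^\pi[R]-V_{\theta'}^\pi[R]$ is bounded and satisfies $D=g+\gamma\hat P_\theta^\pi D$, where

$$g(s)=\int(\hat P^\pi_\theta-\hat P^\pi_{\theta'})(s'|s)\,\big(R(s,\pi(s),s')+\gamma V^\pi_{\theta'}[R](s')\big)\,ds' .$$

Hence

$$|g|\le\frac{\|R\|}{1-\gamma}\min\{2,\,w|\theta-\theta'|\}\le\frac{2\|R\|}{1-\gamma}\,w^\alpha|\theta-\theta'|^\alpha .$$

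Jensen's inequality gives $\hat P_\theta^\pi w^\alpha\le C_0^\alpha w^\alpha$. Summing $D=\sum_t\gamma^t(\hat P_\theta^\pi)^tg$ proves the bound, because $\gamma C_0^\alpha<1$. Taking suprema over policies gives the bound for $V^*$.

(2) All values are bounded by $\|R\|/(1-\gamma)$. By (1), dominated convergence and linearity in $R$, the map $(\theta,R)\mapsto V^\pi_\theta[R]$ is continuous uniformly in $\pi$. The same pointwise bounds give continuity of $V^*$.

It remains to vary $\pi$ with $(\theta,R)$ fixed. By passing to subsequences, we may assume $\pi_l\to\pi$ almost everywhere. We have

$$V^{\pi_l}-V^\pi=\sum_t\gamma^t(\hat P_\theta^\pi)^tg_l,\qquad g_l(s)=Q^{\pi_l}(s,\pi_l(s))-Q^{\pi_l}(s,\pi(s)).$$

For each $s$ the functions $Q^{\pi_l}(s,\cdot)$ are equicontinuous, so $g_l\to0$ boundedly almost everywhere. Transitions have densities, so dominated convergence applies to every term and to the sum.

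(3) Almost everywhere,

$$V_\theta^*[R]-V_{\theta'}^*[R']\le V_\theta^\pi[R]-V_{\theta'}^\pi[R']=V_\theta^\pi[R-R']+\big(V_\theta^\pi[R']-V_{\theta'}^\pi[R']\big).$$

Apply (1) to the last bracket. The lower bound follows in the same way with $\pi'$. ∎

### A.2 Proof of Lemma 4.6

Let $W$ violate (I). Both optimal $Q$-functions are continuous on $U\times\mathcal A$, and $\mathcal A$ is compact. The states with a shared action therefore form a relatively closed subset of $W$. This subset is dense, so it is all of $W$.

A shared non-vertex action lies in the relative interior of a face of positive dimension. By the first-order condition it gives an active point of a face probe. Two shared vertices at $s$ give an active point of a switch probe on any short segment starting at $s$. If either situation occurs at infinitely many rational states, we are done.

Otherwise there is a dense set $X$ of rational states of $W$, each with exactly one shared action, which is a vertex. The sets

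$$W_a=\{s\in W:a\text{ is shared at }s\},\qquad a\in\mathcal A_0,$$

are finitely many and relatively closed. They cover $X$, hence $W$. Their interiors are pairwise disjoint because $X$ is dense.

Suppose that, in every ball in $W$, all points of $X$ had the same shared vertex. Then the interiors of the $W_a$ would cover $W$. Connectedness would give $W=W_a$ for one vertex $a$, contrary to the choice of $W$.

Some ball in $W$ therefore contains $x,y\in X$ with different shared vertices $a,b$. All points near $x$ lie only in $W_a$, and all points near $y$ lie only in $W_b$. Since $n\ge2$, the ball contains $k$ disjoint translates of the segment $[x,y]$ by arbitrarily small rational vectors. Each translate is connected, is covered by the closed sets $W_c$, and lies in no single one of them. It therefore contains a state with two shared vertices, which gives an active point of a rational switch probe. ∎

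### A.3 Proof of Theorem 4.7

**Step 1: continuity.** Let $z,z'$ lie in one probe. For a face probe we may also let the state vary over a compact subset of $U$. The expression $\Delta_zT_\theta(R,V)$ is linear in $(R,V)$ and bounded by $C(\|R\|+\|V\|_\infty)$. Definition 4.1 and the product rule give

$$|\Delta_zT_\theta(R,V)-\Delta_{z'}T_{\theta'}(R,V)|\le C(\|R\|+\|V\|_\infty)\big(|z-z'|+|\theta-\theta'|\big),\tag{3}$$

$$\Delta_zT_\theta(R,V)-\Delta_zT_\theta(R,V')=\gamma\int(V-V')\,\Delta_z\hat P_\theta .\tag{4}$$

A uniformly bounded sequence that converges in $L^1(\rho)$ also converges when integrated against any fixed function in $L^1(\mathcal S)$. By Lemma 4.4(2), $\Delta_zQ_\theta^\pi[R]$ and $\Delta_zQ^*_\theta[R]$ are therefore jointly continuous in all their arguments. The same holds for $P$. Since $\Theta\times Y$ is compact, $B_Y$ is closed.

**Step 2: reduction to finite dimension.** Let $\mathcal E\subset\ell^1\times\Theta\times Y\times\Pi^2$ consist of the tuples $(\xi,\theta,z,\pi,\hat\pi)$ such that all $z_i$ are active and $\pi,\hat\pi$ are optimal for $R_\xi$ under $P,\hat P_\theta$, respectively. This is a closed subset of a Polish space.

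Let $\mathcal E_N$ be the relatively open subset on which $\Lambda$ has rank at least $q$ on the span of $h_1,\dots,h_N$. Let $B_N$ be its projection to $\ell^1$. Optimal policies exist, so the rank hypothesis gives $B_Y=\bigcup_NB_N$.

Each $B_N$ is analytic, hence measurable for the completion of every Borel probability measure (Kechris, 1995, Theorem 21.10). By Fubini's theorem, it suffices to fix $N$ and $(\xi_j)_{j>N}$, and to show that the possible values of $x=(\xi_1,\dots,\xi_N)$ form a Lebesgue null set.

Let $\mathcal E'$ be the corresponding slice of $\mathcal E_N$. It is a separable metric space, so every open cover has a countable subcover. It thus suffices to show that each point $e_0=(x_0,\theta_0,z_0,\pi_0,\hat\pi_0)$ has a neighborhood in $\mathcal E'$ whose $x$-projection is null. Let $\Lambda_0$ be the map $\Lambda$ at $e_0$, viewed as a linear map on $\mathbb R^N$.

**Step 3: linearization.** We claim that, as $e=(x,\theta,z,\pi,\hat\pi)$ and $e'=(x',\theta',z',\pi',\hat\pi')$ tend to $e_0$ in $\mathcal E'$,

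$$|\Lambda_0(x-x')|\le o(1)\,|x-x'|+C\big(|z-z'|+|\theta-\theta'|^\alpha\big).\tag{5}$$

We treat the model component at one probe and drop the index $i$. The component for $P$ is handled identically, with a one-member family.

Let $R,R'$ be the two rewards and put

$$h=R-R'=\sum_{j\le N}(x_j-x_j')h_j,\quad V=V^*_\theta[R],\quad V'=V^*_{\theta'}[R'],\quad V^0=V_{\theta_0}^{\hat\pi_0}[h].$$

Activity means $\Delta_zT_\theta(R,V)=\Delta_{z'}T_{\theta'}(R',V')=0$. By (3) and linearity,

$$|\Delta_zT_\theta(h,V-V')|\le C\big(|z-z'|+|\theta-\theta'|\big).$$

By (4),

$$\Delta_zT_\theta(h,V-V')=\Delta_zT_\theta(h,V^0)+\gamma\int(V-V'-V^0)\,\Delta_z\hat P_\theta .$$

By (3), the first term on the right differs by $o(1)|x-x'|$ from $\Delta_{z_0}Q_{\theta_0}^{\hat\pi_0}[h]$, which is the required component of $\Lambda_0(x-x')$. For the second term, Lemma 4.4(3) gives, almost everywhere,

$$|V-V'-V^0|\le\eta\,|x-x'|+Cw^\alpha|\theta-\theta'|^\alpha,\qquad \eta=\sum_{j\le N}\ \sum_{\sigma\in\{\hat\pi,\hat\pi'\}}\big|V_\theta^\sigma[h_j]-V_{\theta_0}^{\hat\pi_0}[h_j]\big| .$$

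The function $\eta$ is uniformly bounded and tends to zero in $L^1(\rho)$ by Lemma 4.4(2). Also $\Delta_z\hat P_\theta\to\Delta_{z_0}\hat P_{\theta_0}$ in $L^1$. Hence $\int\eta\,|\Delta_z\hat P_\theta|\to0$. Finally, $\int w^\alpha|\Delta_z\hat P_\theta|$ is bounded by Definition 4.1. This proves (5).

**Step 4: covering.** Choose a $q$-dimensional subspace $L\subseteq\mathbb R^N$ on which $\Lambda_0$ is injective. Write $x=u+v$ with $u\in L$ and $v\in L^\perp$. On a small bounded neighborhood of $e_0$, the $o(1)$ term in (5) can be absorbed, which gives

$$|u-u'|\le C\big(|v-v'|+|z-z'|+|\theta-\theta'|^\alpha\big).$$

Cover the ranges of $v$, $z$ and $\theta$ by sets of diameter at most $\delta$, $\delta$ and $\delta^{1/\alpha}$, respectively. This requires $O(\delta^{-(N-q)-p-d/\alpha})$ product cells. The values of $x$ arising from one cell form a set of diameter $O(\delta)$. The $x$-projection of the neighborhood therefore has outer measure $O(\delta^{\,q-p-d/\alpha})$, which tends to zero. ∎

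### A.4 Proof of Corollary 4.8

There are countably many $k$-tuples of rational probes, and their sets $B_Y$ are closed by Step 1 above. Lemma 4.6 thus gives (I) for all $\theta$ outside a negligible set of $\xi$.

For (II), consider tuples $(\xi,s_1,\dots,s_k)$ with distinct $s_i\in U$. Let $\mathcal B$ contain those for which, for some $\theta$, every $s_i$ carries an active point of a face probe. By Step 1 and compactness of $\Theta$ and $\mathcal A$, the set $\mathcal B$ is relatively closed. For each fixed $(s_1,\dots,s_k)$, its section is null by hypothesis.

Let $\mathcal B_\xi$ be the section at $\xi$, and put $b(\xi)=\rho^{\otimes k}(\mathcal B_\xi)$. Fubini's theorem gives $b=0$ almost surely under every admissible law. The reverse Fatou lemma shows that $b$ is upper semicontinuous. Hence $\{b>0\}=\bigcup_l\{b\ge1/l\}$ is negligible.

Suppose $b(\xi)=0$ and fix any $\theta$. Let $H$ be the relatively closed set of states in $U$ that carry an active point of a face probe. Every $k$-tuple of distinct points of $H$ lies in $\mathcal B_\xi$, so $\rho(H)^k=0$. Every state of $U$ with a shared non-vertex action lies in $H$. This proves (II). ∎

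### A.5 Proof of Lemma 4.9

By dominated convergence, (1) extends to every test function of the type for which the dictionary is complete.

Fix $i$ and $y\in\mathbb R^{\dim Z_i}$. Choose a smooth compactly supported function $\psi$ of the action as follows.

- If $z_i=(s_i,a,b)$, require $\psi(a)=y$ and $\psi(b)=0$.
- If $z_i=(s_i,a)$, require $\psi(a)=0$, with gradient $y$ along the face at $a$.

Let $0\le\varphi_\delta\le1$ be a smooth bump of radius $\delta$ with $\varphi_\delta(s_i)=1$. Test (1) with the product $h_\delta$ of $\varphi_\delta(s)$, $\psi$ and $\chi(s')$. Here $\chi$ is an arbitrary smooth compactly supported function in part (1), and $\chi=1$ in part (2).

For $M\in\{P,\hat P_\theta\}$ and small $\delta$, the immediate term $\Delta_{z_l}T_M(h_\delta,0)$ vanishes for $l\neq i$. For $l=i$ it equals $y\int\chi\,M(s_i,a)$. Future states have densities, so the value of $h_\delta$ under a fixed policy tends to zero boundedly off $s_i$. By (4), the continuation terms vanish as $\delta\to0$. We obtain

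$$(c_i\cdot y)\int\chi\,P(s_i,a)=(\hat c_i\cdot y)\int\chi\,\hat P_\theta(s_i,a).$$

In part (2) this says $c_i=\hat c_i$, since $y$ is arbitrary. In part (1) it says $(c_i\cdot y)P(s_i,a)=(\hat c_i\cdot y)\hat P_\theta(s_i,a)$. Distinct probability densities are linearly independent, so $c_i=\hat c_i=0$. ∎

### A.6 Proof of Theorem 4.10

On $U\times\mathcal A$, the density $\hat P_\theta(s,a)$ is a product and $P(s,a)$ is not, so they differ. Choose $k>d/\alpha$ and let $Y$ be a product of $k$ disjoint probes. By Lemma 4.9(1), $\Lambda$ has rank $2\mu$. Theorem 4.7 applies with $p=\mu$ and $q=2\mu$, because $\mu\ge k>d/\alpha$.

Corollary 4.8 shows that the family fails on $U$ for almost every reward. The last assertion is (I) with $W=U$, since consistency requires a shared action almost everywhere. ∎

### A.7 Proof of Lemma 4.11

Put $\tau=\sum_ic_i\cdot\Delta_{z_i}P\in L^1$, and define the signed occupancy density

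$$\phi=\sum_{t\ge0}\gamma^t\,\tau(P^\pi)^t,\qquad\text{so that}\qquad\phi=\tau+\gamma\,\phi P^\pi .$$

Define $\hat\tau$ and $\hat\phi$ in the same way from $\hat c$, $\hat P_\theta$ and $\hat\pi$. The operators $\Delta_z$ annihilate functions of the current state. For a state test function, (1) therefore reads $\gamma\int h\phi=\gamma\int h\hat\phi$. Thus $\phi=\hat\phi$.

Let $\nu$ be the image of the signed measure $\phi(s)\,ds$ under $s\mapsto f(s,\pi(s))$, and let $\nu_c$ be its atomless part. Then $\phi P^\pi=\nu*\mathcal N(0,\Sigma)$, and in total variation $\|\nu_c\|\le\|\nu\|\le\|\phi\|_1$. The Fourier transform of $\phi$ is $e^{-\omega^\top\Sigma\omega/2}\,\Phi(\omega)$, where

$$\Phi(\omega)=\sum_{y\in E}(\beta_y+\mathrm i\,b_y\cdot\omega)\,e^{\mathrm i\omega\cdot y}+\gamma\int e^{\mathrm i\omega\cdot x}\,\nu_c(dx).$$

The sum collects the contributions of $\tau$ and of the atoms of $\nu$. The set $E$ is countable, $\sum_y|\beta_y|<\infty$, and only finitely many of the vectors $b_y$ are nonzero. Likewise, $\hat\phi$ has transform $e^{-\omega^\top D_\theta\omega/2}\,\hat\Phi(\omega)$, with $\hat\Phi$ of the same form. Both $\Phi$ and $\hat\Phi$ grow at most linearly.

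Since $D_\theta\ne\Sigma$, one of the quadratic forms $\pm u^\top(D_\theta-\Sigma)u$ is positive on a nonempty open set. The rest of the argument is symmetric in the two kernels, so assume that the sign is $+$. For $u$ in this open set,

$$\Phi(tu)=e^{-t^2u^\top(D_\theta-\Sigma)u/2}\,\hat\Phi(tu)\longrightarrow0\qquad(t\to\infty).\tag{6}$$

Choose such a $u$ with three further properties:

- the numbers $u\cdot y$, $y\in E$, are distinct;
- $u\cdot b_y\ne0$ whenever $b_y\ne0$;
- $|\nu_c|\{x:u\cdot x=u\cdot y\}=0$ for every $y\in E$.

Each holds for Lebesgue-almost every $u$. The third follows from Fubini's theorem, because $\nu_c$ has no atoms.

We now use the classical recovery of atoms by averaging a Fourier transform. Dividing (6) by $t$ shows that the finite sum $\sum_y(b_y\cdot u)e^{\mathrm itu\cdot y}$ tends to zero. For a fixed $y\in E$, multiply it by $e^{-\mathrm itu\cdot y}$, average over $t\in[0,T]$, and let $T\to\infty$. This gives $b_y\cdot u=0$, hence $b_y=0$. The same averaging applied to $\Phi(tu)$ then gives $\beta_y=0$, by dominated convergence and the third property.

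Consequently $\phi=\gamma\,\nu_c*\mathcal N(0,\Sigma)$, and so $\|\phi\|_1\le\gamma\|\phi\|_1$. Since $\gamma<1$, we get $\phi=\hat\phi=0$. Therefore $\tau=\hat\tau=0$. ∎

### A.8 Proof of Theorem 4.12

In both parts, (1) extends to all state test functions, so Lemma 4.11 applies to every relation.

Define the *footprint* of $z$ to be $\{f(s,a),f(s,b)\}$ if $z=(s,a,b)$, and $\{f(s,a)\}$ if $z=(s,a)$. Up to the factor $e^{-\omega^\top\Sigma\omega/2}$, the Fourier transform of $c\cdot\Delta_zP$ is

$$c\,\big(e^{\mathrm i\omega\cdot f(s,a)}-e^{\mathrm i\omega\cdot f(s,b)}\big)\qquad\text{or}\qquad\mathrm i\,\big(\omega\cdot\partial_af(s,a)\,c\big)\,e^{\mathrm i\omega\cdot f(s,a)} .$$

In the second case $c$ is viewed as a vector tangent to the face. By the hypothesis on $f(s,\cdot)$, this function is nonzero whenever $c\ne0$. Exponentials with distinct frequencies are linearly independent over the polynomials. Hence nonzero functions $c_i\cdot\Delta_{z_i}P$ with pairwise disjoint footprints are linearly independent.

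**(a)** Here $d=0$, and we take $k=1$. By Lemma 4.11, a relation satisfies $c\cdot\Delta_zP=0$ and $\hat c\cdot\Delta_z\hat P=0$. Both kernels have mean $f$, so $c=\hat c=0$. Theorem 4.7 applies with $p=\mu$ and $q=2\mu$, and Corollary 4.8 finishes the proof.

**(b)** Choose $k>2|\mathcal A_0|\,d/\alpha$. By Lemmas 4.9(2) and 4.11, every relation satisfies $c_i=\hat c_i$ and $\sum_ic_i\cdot\Delta_{z_i}P=0$. If $r$ of the points $z_i$ have pairwise disjoint footprints, the space of relations thus has dimension at most $\mu-r$. It follows that

$$\operatorname{rank}\Lambda\ge\mu+r .\tag{7}$$

*Switch probes.* The states $s_i$ are distinct, and $f(\cdot,a)$ is injective for each vertex $a$. A point of $\mathbb R^n$ therefore lies in at most $|\mathcal A_0|$ footprints. Each footprint meets at most $2|\mathcal A_0|$ footprints, counting itself. A greedy choice gives $r=\lceil k/(2|\mathcal A_0|)\rceil>d/\alpha$ disjoint ones. By (7), Theorem 4.7 applies with $p=\mu$ and $q=\mu+r$.

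*Face probes.* Partition the product of the probes into finitely many parts, according to the equivalence relation

$$i\sim l\iff f(s_i,a_i)=f(s_l,a_l).$$

Each part is locally closed, hence a countable union of compact sets $Y$. Consider a part with $r$ classes. By (7), we may take $q=\mu+r$.

Each $f(s_l,\cdot)$ is an injective $C^1$ immersion of a compact box, so its inverse is Lipschitz on its image. Within a class, every action is therefore a Lipschitz function of the action of one representative. The other $k-r$ probes each have dimension at least one, so $Y$ satisfies the covering hypothesis with $p=\mu-(k-r)$. Thus $q-p=k>d/\alpha$, and Theorem 4.7 applies to each $Y$. Taking the countable union covers the whole product of probes.

The hypothesis of Corollary 4.8 holds for both kinds of probe, which proves (b). ∎
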